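\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\col}{col}

\title{\bf Estimation of High-dimensional Conditional Factor Models without Restricted Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen (2022) estimates conditional latent factor models by nuclear norm regularization and derives convergence rates from a restricted strong convexity condition. We show that this condition is false in the unconstrained model for ordinary designs with two or more explanatory variables. We then prove that the estimator does not need it. Our conditions are primitive and allow dependent explanatory variables, missing values, and arbitrary linear restrictions on the coefficients. With a bounded number of factors, the estimator attains the minimax rate in the unconstrained and semiparametric models, with no logarithmic factor. In the unconstrained model it stays within a logarithmic factor of the minimax rate when the numbers of factors and explanatory variables both diverge.
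\end{abstract}

\section{Introduction}

Assets with the same characteristics need not respond to them in the same way. A conditional factor model that allows for this is
\begin{equation}\label{model}
y_{it}=x_{it}'a_i+x_{it}'B_if_t+\varepsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T.
\end{equation}
The excess return $y_{it}$ and the explanatory variables $x_{it}\in\R^p$ are observed. The factors $f_t\in\R^K$ and the coefficients $a_i\in\R^p$ and $B_i\in\R^{p\times K}$ are not. The term $x_{it}'a_i$ is a pricing error, and $B_i'x_{it}$ is a vector of risk exposures.

Chen (2022) stacks the vectors $a_i+B_if_t$ in a low-rank $Np\times T$ matrix $\Pi$ and estimates it by least squares with a nuclear norm penalty. The main result of that paper, its Theorem 4.1, bounds the error of the estimator $\hat\Pi$ and of the implied coefficients and factors under restricted strong convexity (RSC). For the unconstrained model, in which every asset has its own coefficients, RSC is assumed and not verified. For the semiparametric model it is verified at the cost of extra powers of $p$ in the rate.

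We make three contributions. First, we show that RSC fails in the unconstrained model, even when $x_{it}$ consists of a constant and one independent normal variable. Second, we prove the conclusions of Chen's theorem for the same estimator without RSC, under primitive conditions on the design and on the leverage of individual assets and periods. Third, we give a minimax lower bound. The rates for $\|\hat\Pi-\Pi\|_F^2$ compare as follows, where $\ell=\log(3NpT)$ and $M$ is a bound that Chen imposes on the common coefficients.
\begin{center}\small
\begin{tabular}{llll}
\hline
Model & Chen (2022) & This paper & Lower bound\\ \hline
Unconstrained, $K$ bounded & $(Np+T)\log N$, if RSC & $Np+T$ & $Np+T$\\
Unconstrained, $K\to\infty$ & $K(Np+T)\log N$, if RSC & $K(Np+T)\ell^4$ & $K(Np+T)$\\
Semiparametric, $K$ bounded & $M^2(Np^2+Tp)\log N$ & $N+p+T$ & $N+p+T$\\ \hline
\end{tabular}
\end{center}

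RSC fails along directions that are confined to a single period. A minimizer cannot move far along them. Comparing $\hat\Pi$ with the matrix obtained by setting one of its columns to zero bounds the diagonal of $(\hat\Pi'\hat\Pi)^{1/2}$. The bound is far larger than the corresponding quantity for $\Pi$, but it has exactly the order needed to offset the growth of $p$.

The RSC approach goes back to Negahban and Wainwright (2011). It is used for panel data by Moon and Weidner (2018) and, with a fixed number of heterogeneous slopes, by Chernozhukov et al.\ (2019). In matrix completion, which corresponds to $p=1$ and binary $x_{it}$, directions of low curvature are well known; see Krahmer and St\"oger (2021). The usual remedy is to bound the entries of the estimator (Negahban and Wainwright, 2012; Klopp, 2014). The closest result without such a bound is that of Chen et al.\ (2020). They obtain optimal rates for noisy matrix completion with bounded rank and condition number, independent errors, and a sufficiently strong signal. Hariri (2026) and Yan et al.\ (2026) obtain the optimal order of the sample size for noiseless completion. These papers have one unknown per cell. Model \eqref{model} has $p$ unknowns per cell and observes one linear combination of them.

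When all assets share the same coefficients, \eqref{model} is the model of Kelly et al.\ (2019). Choi and Yuan (2025) develop inference for models of this kind. Boursier et al.\ (2022) study the nuclear norm estimator with $p>N$ under a bound on its columns. Our interest is in asset-specific coefficients, for which we know of no earlier optimal rate under primitive conditions with diverging $p$.

Several ideas in the proofs are borrowed. Leverage conditions and the role of the matrix $UV'$ come from Cand\`es and Recht (2009). Lemma \ref{l1} adapts the arguments of Plan and Vershynin (2014) and Mendelson (2015) to dependent designs. The factored form of the nuclear norm is standard (Srebro and Shraibman, 2005). For diverging $K$ we chain in the supremum norm, as Rudelson and Vershynin (2008) do; Foygel and Srebro (2011) give related bounds for the max-norm. Counting matrices by random projection of their factors follows Ben-David et al.\ (2002).

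Section 2 lists the models and Section 3 recalls the estimators. Section 4 contains the failure of RSC and the main theorem. Section 5 derives the rates and the lower bound, and Section 6 concludes. All proofs are in the appendices.

\section{Nested Models}

Stack the $a_i$ in $a\in\R^{Np}$, the $B_i$ in $B\in\R^{Np\times K}$, and the $f_t'$ in $F\in\R^{T\times K}$. Then $\Pi=a1_T'+BF'$, which we treat as nonrandom and nonzero. We describe a model by a linear subspace $\cV\subset\R^{Np}$ that contains the columns of $\Pi$. The main theorem allows any $\cV$. The leading case is $\cV_q$, in which the first $q\geq1$ coordinates of each block are asset-specific and the other $p-q$ are common to all assets. Its dimension is
\[
d=Nq+p-q.
\]

\begin{ex}[Unconstrained Conditional Factor Models]\label{ex1}
Take $q=p$, so that $d=Np$. This is a latent factor version of the model of Gagliardini et al.\ (2016).
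\end{ex}

\begin{ex}[Semiparametric Factor Models]\label{ex2}
Let the first entry of $x_{it}$ be one and take $q=1$, so that $d=N+p-1$. This extends the model of Fan et al.\ (2016) to pricing errors and time-varying characteristics.
\end{ex}

\section{Estimation Strategy}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. The $j$th largest singular value is $\sigma_j(\cdot)$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A matrix $\Delta\in\R^{Np\times T}$ consists of cells $\Delta_{it}\in\R^p$. Let $\cX\Delta$ be the $N\times T$ matrix with entries $x_{it}'\Delta_{it}$. The adjoint $\cX^*$ maps an $N\times T$ matrix $e$ to the matrix with cells $x_{it}e_{it}$. The rows and columns of $y=(y_{it})$ are $y_{i\cdot}$ and $y_{\cdot t}$.

The estimators are those of Chen (2022). Given a set $\cS\subset\R^{Np\times T}$ and $\lambda>0$, let $\hat\Pi$ be any solution of
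\begin{equation}\label{est}
\min_{\Gamma\in\cS}\ \tfrac12\|y-\cX\Gamma\|_F^2+\lambda\|\Gamma\|_*.
\end{equation}
A missing observation is coded as $y_{it}=0$ and $x_{it}=0$. Let $M_T=I_T-1_T1_T'/T$. Given $\delta>0$, let $\hat K$ count the eigenvalues of $\hat\Pi M_T\hat\Pi'$ that are at least $\delta$. Let $\hat B/\sqrt N$ hold the corresponding orthonormal eigenvectors, and set
\[
\hat F=\hat\Pi'\hat B/N,\qquad \hat a=(I_{Np}-\hat B\hat B'/N)\hat\Pi1_T/T.
\]
The rotation that aligns these with the truth is $H=(F'M_T\hat F)(\hat F'M_T\hat F)^{-1}$.

\section{Asymptotic Analysis}

Let $r\leq K+1$ be the rank of $\Pi$, and let $\Pi=U\Sigma V'$ be its singular value decomposition with $r$ terms. Put $\cP\Delta=(I-UU')\Delta(I-VV')$ and $\cM\Delta=\Delta-\cP\Delta$. Assumption 4.1(i) of Chen (2022) implies that, for some $\kappa>0$ and $r_{NT}<\infty$,
\begin{equation}\label{rsc}
\|\cX\Delta\|_F^2\geq\kappa\|\Delta\|_F^2-r_{NT}\|\Delta\|_*
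\quad\text{for all }\Delta\in\cS-\cS\text{ with }\|\cP\Delta\|_*\leq3\|\cM\Delta\|_*.
\end{equation}
Under that assumption, and for $\lambda$ large enough to dominate $r_{NT}$ and the errors, Chen's theorem gives $\|\hat\Pi-\Pi\|_F\leq3\sqrt{2(K+1)}\,\lambda/\kappa$.

\begin{prop}\label{fail}
Let $\cS=\R^{Np\times T}$. Suppose that some unit vector $u=(u_1',\ldots,u_N')'$ in the column space of $\Pi$ satisfies, with $0/0=0$,
\begin{equation}\label{angle}
\frac1T\sum_{t=1}^T\sum_{i=1}^N\frac{(x_{it}'u_i)^2}{\|x_{it}\|^2}\leq\frac9{10}.
\end{equation}
Then \eqref{rsc} is false for every $\kappa>0$ and every $r_{NT}<\infty$.
\end{prop}

Thus RSC requires the explanatory variables of each asset to be, on average, nearly parallel to a fixed vector. Suppose that $x_{it}$ consists of a constant and $p-1\geq1$ standard normal variables, all independent. Then $E[x_{it}x_{it}'/\|x_{it}\|^2]$ is diagonal with entries below $2/3$. The left side of \eqref{angle} has mean below $2/3$ and variance at most $1/T$, so RSC fails with probability tending to one as $T\to\infty$.

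We replace RSC with the following conditions. A random vector $\zeta$ is called $C$-sub-Gaussian if $E\exp(b'\zeta)\leq\exp(C^2\|b\|^2/2)$ for all $b$. Throughout, $s_{it}$ are independent uniform signs, independent of everything else. We split $b\in\R^p$ into its first entry $b_1$ and the remaining entries $b_-$.

\begin{ass}\label{design}
There are constants $c_x,C_x>0$, a $\sigma$-field $\mathcal F$, and $\mathcal F$-measurable vectors $h_{it}\in\R^{p-1}$ such that: (i) given $\mathcal F$, the $x_{it}$ are independent across $(i,t)$; (ii) almost surely, for all $i$, $t$, and $b\in\R^p$,
\[
E\big[|x_{it}'b|\,\big|\,\mathcal F\big]\geq c_x\big(|b_1+h_{it}'b_-|+\|b_-\|\big);
\]
(iii) the arrays $(s_{it}x_{it})_{i,t}$ and $(s_{it}h_{it})_{i,t}$, each viewed as one long vector, are $C_x$-sub-Gaussian.
\end{ass}

Independent $x_{it}$ with uniformly sub-Gaussian marginals and $E[x_{it}x_{it}']\succeq cI$ satisfy the assumption with $h_{it}=0$, by H\"older's inequality.

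For dependent designs, let $x_{it}=(1,(h_{it}+\zeta_{it})')'$. Here the $\zeta_{it}$ are independent $C$-sub-Gaussian vectors with covariance at least $cI$, and they are independent of $(h_{it})$. Part (ii) follows from $E|m+Z|\geq\max\{|m|,E|Z|/2\}$ for centered $Z$. Part (iii) holds if $(h_{it})$ is the sum of a jointly sub-Gaussian array and an array of vectors of bounded norm with arbitrary dependence. Jointly Gaussian variables have this form whenever their mean vectors have bounded norm and the spectrum of their stacked covariance matrix lies in $[c,C]$. This covers the autoregressive design in Section 6 of Chen (2022), conditionally on its volatilities. Finally, the assumption is preserved if each cell is observed independently of everything else, with probability bounded away from zero.

\begin{ass}\label{set}
The set $\cS$ is closed and contains $\Pi$. The columns of its elements lie in $\cV$. Setting one column of an element of $\cS$ to zero gives an element of $\cS$.
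\end{ass}

Every constraint set in Chen (2022) has this form, with or without the bound $M$.

Let $J$ be the orthogonal projector onto $\cV$, with $p\times p$ diagonal blocks $J_{ii}$. With independent $g_i\sim N(0,I_p)$, we measure the size of $\cV$ by
\[
\bar q=\max_i\operatorname{tr}(J_{ii}),\qquad
\omega=E\sup_{z\in\cV,\,\|z\|\leq1}\Big(\sum_{i=1}^N(g_i'z_i)^2\Big)^{1/2}.
\]
For $\cV_q$ we have $\bar q=d/N$ and $\omega^2\leq C(d/N+\log N)$; see Appendix C. Let $U_i$ be the $i$th $p\times r$ block of $U$ and $V_t'$ the $t$th row of $V$. The leverage of assets and periods is measured by
\[
\bar u=\max_i\|U_i\|_F,\qquad \bar v=\max_t\|V_t\|.
\]

\begin{thm}\label{main}
Suppose Assumptions \ref{design} and \ref{set} hold. There are constants $c,C>0$, depending only on $c_x$ and $C_x$, for which the following statements are true.

(i) Let $k\geq1$ and $\eta=(\omega+\sqrt k)\bar v+\sqrt{k+\log T}\,\bar u$, and assume $r^2\eta\leq c$. With probability at least $1-2\exp(-k)$, for every decomposition $\varepsilon=e+\xi$ and every positive $\lambda\geq Cr\|J\cX^*e\|_2$,
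\[
\|\hat\Pi-\Pi\|_F\leq\|\hat\Pi-\Pi\|_*\leq Cr^3\Big(\lambda+\frac{\|\xi\|_F^2+\bar q\max_t\|y_{\cdot t}\|^2}{\lambda}\Big).
\]

(ii) Let $\cS=\R^{Np\times T}$, $\nu=\bar u^2+p\bar v^2$, and $\ell=\log(3NpT)$, and assume $\nu\ell^4\leq c$. With probability at least $1-1/(NpT)$, for every positive $\lambda\geq2\|\cX^*\varepsilon\|_2$,
\[
\|\hat\Pi-\Pi\|_F\leq C\sqrt r\,\Big\{\lambda+\ell^4\Big(\frac{p\max_t\|y_{\cdot t}\|^2+\max_i\|y_{i\cdot}\|^2}{\lambda}+\nu\|\Pi\|_2\Big)\Big\}.
\]

(iii) Assume $K\geq1$, $a'B=0$, and $\sigma_K:=\sigma_K(\Pi M_T)>0$, and put $\chi=\|\Pi\|_2/\sigma_K$. Whenever $\|\hat\Pi-\Pi\|_F\leq\rho<\sqrt\delta\leq\sigma_K/4$, we have $\hat K=K$ and
\[
\|\hat a-a\|\leq\frac{7\chi\rho}{\sqrt T},\qquad
\|\hat B-BH\|_F\leq\frac{2\sqrt N\rho}{\sigma_K},\qquad
\|\hat F-F(H')^{-1}\|_F\leq\frac{7\chi\rho}{\sqrt N}.
\]
\end{thm}

Part (i) has no logarithm in the error bound and is meant for bounded $K$. This is the setting of Chen's results on $(\hat K,\hat a,\hat B,\hat F)$, because bounded $\|f_t\|$ and $F'M_TF/T\succeq cI$, both assumed there, force $K$ to be bounded. Part (ii) recovers the factor $\sqrt K$ of Chen's bound on $\hat\Pi$. Part (iii) is Chen's perturbation argument in finite-sample form, without the assumption of strong factors.

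The events in (i) and (ii) concern only the design. The errors may therefore be dependent, $\xi$ may be a sieve approximation error, and $\lambda$ may depend on the data. Neither part needs a lower bound on the singular values of $\Pi$. Some leverage condition is unavoidable: if $\Pi$ has a single nonzero column and $p\geq2$, the data reveal only one linear combination of each of its cells.

\begin{rem}\label{state}
Assumption \ref{design} requires variation that is specific to each asset and period. It excludes the state-varying model with $x_{it}=x_t$, where $\Pi$ need not be identified. For instance, let $a=0$ and let $x_t$ alternate between the two coordinate vectors of $\R^2$. Doubling the first row of every $B_i$ and halving $f_t$ in the first state changes $\Pi$ but not the data.
\end{rem}

\section{Revisiting Nested Models}

In this section $\cV=\cV_q$ with $1\leq q\leq p$, and $(N,T)\to\infty$. Let $\Theta(r,\mu)$ be the set of matrices of rank $r$ with columns in $\cV_q$ such that
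\[
\bar u^2\leq\mu r/N,\qquad \bar v^2\leq\mu r/T,\qquad \|\Pi\|_2^2\leq\mu NT/r.
\]

\begin{ass}\label{reg}
For fixed constants $\mu$ and $C_e$: (i) $\Pi\in\Theta(r,\mu)$; (ii) given $(x_{it})$, the array $(\varepsilon_{it})$ is $C_e$-sub-Gaussian.
\end{ass}

The bound on $\|\Pi\|_2$ keeps the average squared signal bounded as $r$ grows. For bounded $K$, part (i) holds under the following conditions: $\|B_i\|_F$ and $\|f_t\|$ are bounded, $B'B/N\succeq cI$, $F'M_TF/T\succeq cI$, $a'B=0$, and $\max_i\|a_i\|^2\leq C\|a\|^2/N=O(1)$. Part (ii) allows conditional heteroskedasticity and weak dependence in both dimensions.

\begin{cor}\label{rates}
Suppose Assumptions \ref{design}, \ref{set}, and \ref{reg} hold, and $K\geq1$.

(i) Let $K$ be bounded, $d=o(NT)$, $\log N=o(T)$, and $\log T=o(N)$. There are constants $C_0$ and $C$ such that, with probability tending to one,
\[
\|\hat\Pi-\Pi\|_F\leq C\lambda\quad\text{for all }\lambda\geq C_0\sqrt{d+T}.
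\]
Take $\lambda=C_0\sqrt{d+T}$. Assume also that $a'B=0$, that $\sigma_K^2/(NT)$ is bounded away from zero, that $\delta/(NT)\to0$, and that $\delta/(d+T)\to\infty$. Then $P(\hat K=K)\to1$ and
\[
\frac{\|\hat a-a\|}{\sqrt N}+\frac{\|\hat B-BH\|_F}{\sqrt N}+\frac{\|\hat F-F(H')^{-1}\|_F}{\sqrt T}
=O_p\bigg(\sqrt{\frac{d+T}{NT}}\bigg).
\]

(ii) Let $q=p$, $\cS=\R^{Np\times T}$, $K(Np+T)\ell^4=o(NT)$, and $\lambda=\ell^2\sqrt{Np+T}$. With probability tending to one,
\[
\|\hat\Pi-\Pi\|_F\leq C\ell^2\sqrt{K(Np+T)}.
\]
The bounds on $\hat\Pi$ hold uniformly over $\Theta(r,\mu)$.
\end{cor}

In Example \ref{ex1}, part (i) gives the rate $\sqrt{p/T+1/N}$ for every $p=o(T)$. It also covers Chen's choice $\lambda=\sqrt{(Np+T)\log N}$. In Example \ref{ex2}, it gives the rate $\sqrt{1/T+1/N+p/(NT)}$ for every $p=o(NT)$, with no bound on the common coefficients. By comparison, Corollary 5.2 of Chen (2022) needs such a bound, and gives consistency only if $p^2\log N=o(T)$ and $p\log N=o(N)$. Chen notes that a faster rate would follow from assuming RSC.

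The next result shows that the rate for $\Pi$ is optimal in part (i), and optimal up to the factor $\ell^2$ in part (ii).

\begin{thm}\label{lower}
Suppose Assumption \ref{design}(iii) holds and the $\varepsilon_{it}$ are independent $N(0,1)$ variables, independent of the design. If $\mu\geq24$ and $r(d+T)\leq NT$, then every estimator $\tilde\Pi$ satisfies
\[
\sup_{\Pi\in\Theta(r,\mu)}P_\Pi\big(\|\tilde\Pi-\Pi\|_F^2\geq c\,r(d+T)\big)\geq\tfrac18,
\]
where $c>0$ depends only on $C_x$.
\end{thm}

\section{Concluding Remarks}

Nuclear norm regularization estimates conditional factor models with asset-specific coefficients at the minimax rate, although the curvature condition previously used to justify it fails in the unconstrained model. Our assumptions are not implied by RSC, so Chen's theorem remains useful where RSC is true, notably in the homogeneous model with fixed $T$. We do not claim that the factor $r^3$ in Theorem \ref{main}(i) or the power of $\ell$ in part (ii) is sharp. Designs with only aggregate variation need further identifying conditions, as Remark \ref{state} shows.

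\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability} 44.

Ben-David, S., N. Eiron, and H. U. Simon (2002). Limitations of learning via embeddings in Euclidean half spaces. \emph{Journal of Machine Learning Research} 3.

Boursier, E., M. Konobeev, and N. Flammarion (2022). Trace norm regularization for multi-task learning with scarce data. arXiv:2202.06742.

Cand\`es, E. J. and B. Recht (2009). Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics} 9.

Chen, Q. (2022). A unified framework for estimation of high-dimensional conditional factor models. arXiv:2209.00391.

Chen, Y., Y. Chi, J. Fan, C. Ma, and Y. Yan (2020). Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. \emph{SIAM Journal on Optimization} 30.

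Chernozhukov, V., C. Hansen, Y. Liao, and Y. Zhu (2019). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.

Choi, J. and M. Yuan (2025). Inferential theory for pricing errors with latent factors and firm characteristics. arXiv:2511.03076.

Fan, J., Y. Liao, and W. Wang (2016). Projected principal component analysis in factor models. \emph{Annals of Statistics} 44.

Foygel, R. and N. Srebro (2011). Concentration-based guarantees for low-rank matrix reconstruction. \emph{Conference on Learning Theory}.

Gagliardini, P., E. Ossola, and O. Scaillet (2016). Time-varying risk premium in large cross-sectional equity data sets. \emph{Econometrica} 84.

Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.

Kelly, B. T., S. Pruitt, and Y. Su (2019). Characteristics are covariances: A unified model of risk and return. \emph{Journal of Financial Economics} 134.

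Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20.

Krahmer, F. and D. St\"oger (2021). On the convex geometry of blind deconvolution and matrix completion. \emph{Communications on Pure and Applied Mathematics} 74.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM} 62.

Moon, H. R. and M. Weidner (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.

Negahban, S. and M. J. Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Annals of Statistics} 39.

Negahban, S. and M. J. Wainwright (2012). Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. \emph{Journal of Machine Learning Research} 13.

Plan, Y. and R. Vershynin (2014). Dimension reduction by random hyperplane tessellations. \emph{Discrete and Computational Geometry} 51.

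Rudelson, M. and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics} 61.

Srebro, N. and A. Shraibman (2005). Rank, trace-norm and max-norm. \emph{Conference on Learning Theory}.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yan, H., Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
\par}

\appendix

\section{Proof of Proposition \ref{fail}}

Choose $t$ for which the inner sum in \eqref{angle} is at most $9/10$. Let $z_i$ be the projection of $u_i$ onto the orthogonal complement of $x_{it}$, and stack the $z_i$ in $z$. Then $m:=\|z\|^2=u'z\geq1/10$. Let $\Delta$ have $z$ as its $t$th column and zeros elsewhere, so that $\Delta\neq0$ and $\cX\Delta=0$. Since $u'\cP\Delta=0$,
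\[
\|\cM\Delta\|_*\geq\|u'\Delta\|=m,\qquad
\|\cP\Delta\|_*\leq\|(I-uu')z\|=\sqrt{m-m^2}\leq3m.
\]
Hence \eqref{rsc} applies to every multiple of $\Delta$. Its left side is zero, and its right side is positive for a large multiple. \qed

\section{Proof of Theorem \ref{main}}

Constants $C$ may change from line to line and depend only on $c_x$ and $C_x$. Write $\|A\|_1=\sum_{i,t}\|A_{it}\|$ and $\|A\|_\infty=\max_{i,t}\|A_{it}\|$, also for arrays with scalar cells. For a bounded subset $\cA$ of a Euclidean space and a standard Gaussian element $G$ of that space, define
\[
\gamma(\cA)=E\sup_{A\in\cA}|\langle G,A\rangle|,\qquad \rad(\cA)=\sup_{A\in\cA}\|A\|_F,\qquad W_k(\cA)=\gamma(\cA)+\sqrt k\,\rad(\cA).
\]
The functional $W_k$ is unchanged by taking convex hulls, and is subadditive over sums and unions. Let $\mathcal N(\cA,\|\cdot\|,\tau)$ be the number of balls of radius $\tau$ needed to cover $\cA$. We use the following published results, in which $k\geq1$ and the constants are absolute.

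\begin{itemize}
\item[(F1)] \emph{Talagrand's comparison} (Vershynin, 2018, Section 8.6). If $\zeta$ is $1$-sub-Gaussian, then
$\|\sup_{\cA}|\langle\zeta,A\rangle|\|_{L^k}\leq CW_k(\cA)\leq C'\|\sup_{\cA}|\langle G,A\rangle|\|_{L^k}$.
\item[(F2)] \emph{Symmetrization and contraction} (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent integrable vectors $\zeta_{it}$,
\[
\Big\|\sup_{\cA}\Big|\sum_{i,t}\big(|\zeta_{it}'A_{it}|-E|\zeta_{it}'A_{it}|\big)\Big|\Big\|_{L^k}
\leq4\Big\|\sup_{\cA}\Big|\sum_{i,t}s_{it}\zeta_{it}'A_{it}\Big|\Big\|_{L^k}.
\]
\item[(F3)] \emph{Chevet's inequality} (Vershynin, 2018, Section 8.7). The set $\{zw':z\in\mathcal K_1,\,w\in\mathcal K_2\}$ has $\gamma\leq C\{\gamma(\mathcal K_1)\rad(\mathcal K_2)+\rad(\mathcal K_1)\gamma(\mathcal K_2)\}$.
\item[(F4)] \emph{Dudley's and the dual Sudakov inequalities} (Ledoux and Talagrand, 1991, Sections 11.1 and 3.3). If $0\in\cA$, then $\gamma(\cA)\leq C\int_0^\infty\sqrt{\log\mathcal N(\cA,\|\cdot\|_F,\tau)}\,d\tau$. For the Euclidean unit ball $\mathbb B$ and any seminorm $|\cdot|$, $\log\mathcal N(\mathbb B,|\cdot|,\tau)\leq C(E|G|)^2/\tau^2$.
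\item[(F5)] \emph{The Johnson--Lindenstrauss lemma} (Vershynin, 2018, Section 5.3, with polarization). Given $n$ vectors, $0<\epsilon\leq1/2$, and an integer $m\geq C\epsilon^{-2}\log(2n)$, some linear map into $\R^m$ changes each inner product $z'w$ among them, including $z=w$, by at most $\epsilon\|z\|\|w\|$.
\end{itemize}

Put $\Delta=\hat\Pi-\Pi$ and $Q=\|\cX\Delta\|_F$. Let $\tilde U$ and $\tilde V$ hold the singular vectors of $\cP\Delta$ for its nonzero singular values. The matrix $UV'+\tilde U\tilde V'$ has operator norm one. Pairing it with $\hat\Pi$ gives $\|\hat\Pi\|_*\geq\|\Pi\|_*+\langle UV',\Delta\rangle+\|\cP\Delta\|_*$. Comparing $\hat\Pi$ with $\Pi$ in \eqref{est} therefore yields
\begin{equation}\label{basic}
\tfrac12Q^2+\lambda\|\cP\Delta\|_*\leq\langle\varepsilon,\cX\Delta\rangle+\lambda|\langle UV',\Delta\rangle|.
\end{equation}

\medskip\noindent{\sc Proof of part (i).}
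\emph{Step 1: weights.} For $\alpha\in\R^N$ and $\beta\in\R^T$, let $\Delta^{\alpha,\beta}$ have cells $\alpha_i\beta_t\Delta_{it}$. For a matrix of rank one we write $(zw')^{\alpha,\beta}=(\alpha\circ z)(\beta\circ w)'$. If $\alpha$ and $\beta$ are unit vectors, the Cauchy--Schwarz inequality gives $\|\cX\Delta^{\alpha,\beta}\|_1\leq Q$. Define unit vectors by $\alpha^0_i=\|U_i\|_F/\sqrt r$ and $\beta^0_t=\|V_t\|/\sqrt r$. By the triangle inequality,
\begin{equation}\label{weights}
\begin{gathered}
|\langle UV',\Delta\rangle|\leq r\|\Delta^{\alpha^0,\beta^0}\|_1,\\
\|\Delta V\|_F\leq\sqrt r\sup_{\|\alpha\|=1}\|\Delta^{\alpha,\beta^0}\|_1,\qquad
\|U'\Delta\|_F\leq\sqrt r\sup_{\|\beta\|=1}\|\Delta^{\alpha^0,\beta}\|_1.
\end{gathered}
\end{equation}

\emph{Step 2: three nonrandom sets.} Fix $\vartheta\in[\eta,1]$, to be chosen in Step 4, and put $m=\vartheta/\sqrt{\bar q}$. Let $\mathcal B_m=\{b\in\R^T:\|b\|_1\leq1,\ \|b\|\leq m\}$ and $\ell_T=\sqrt{2\log(2T)}$. Each row of the table below defines a family of matrices of rank one through its left and right factors. It also gives upper bounds on $(\gamma,\rad)$ for the two sets of factors. Here $\alpha$, $\beta$, $z\in\cV$, and $w\in\R^T$ range over unit vectors, subject to the stated restrictions.
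\begin{center}\small
\begin{tabular}{cllll}
\hline
 & Left factor & $(\gamma,\rad)$ & Right factor & $(\gamma,\rad)$\\ \hline
1 & $\alpha^0\circ z$ & $(\omega,\bar u)$ & $\beta^0\circ w$ & $(1,\bar v)$\\
2 & $\alpha\circ z$, $z\in\col(U)$ & $(\omega,\bar u)$ & $\beta^0\circ w$ & $(1,\bar v)$\\
3 & $\alpha\circ z$ & $(\omega,1)$ & $\beta^0\circ w$, $w\in\col(V)$ & $(\bar v,\bar v)$\\
4 & $\alpha^0\circ z$, $z\in\col(U)$ & $(\bar u,\bar u)$ & $\beta\circ w$ & $(\ell_T,1)$\\
5 & $\alpha\circ z$ & $(\omega,1)$ & $\beta^0\circ w$ & $(1,\bar v)$\\
6 & $\alpha^0\circ z$ & $(\sqrt{\bar q},\bar u)$ & $b\in\mathcal B_m$ & $(\ell_T,\min\{m,1\})$\\ \hline
\end{tabular}
\end{center}
The radii follow from $\|\alpha\circ z\|\leq\min\{\max_i|\alpha_i|,\max_i\|z_i\|\}$ and its analogue for $\beta\circ w$. The bound $\omega$ holds by definition. The bound $\ell_T$ holds for any subset of the unit $\ell_1$ ball. The remaining values of $\gamma$ use the fact that the image of the unit ball under a linear map has $\gamma$ at most the Frobenius norm of the map. For example, the squared Frobenius norms for the left factors in rows 4 and 6 are $\sum_i(\alpha_i^0)^2\|U_i\|_F^2\leq\bar u^2$ and $\sum_i(\alpha_i^0)^2\operatorname{tr}(J_{ii})\leq\bar q$.

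Let $\cA_1$, $\cA_2$, and $\cA_3$ be the convex hulls of the families in rows 1--4, row 5, and row 6, respectively. They are symmetric, and (F3) gives
\[
W_k(\cA_1)\leq C\eta,\qquad W_k(\cA_2)\leq C,\qquad W_k(\cA_3)\leq C\vartheta.
\]
Apply Lemma \ref{l1} to $\cA_1/\eta+\cA_2+\cA_3/\vartheta$ and use homogeneity. With probability at least $1-2\exp(-k)$, for all $t_1,t_2,t_3\geq0$ and all $A\in t_1\cA_1+t_2\cA_2+t_3\cA_3$,
\begin{equation}\label{uniform}
\|A\|_1\leq C\big(\|\cX A\|_1+t_1\eta+t_2+t_3\vartheta\big).
\end{equation}
The rest of the argument is deterministic.

\emph{Step 3: locating the weighted errors.} Write $\Delta=UU'\Delta+(I-UU')\Delta VV'+\cP\Delta$. Each term has columns in $\cV$ and nuclear norm at most $\|\Delta\|_*$. The singular value decompositions of $\Delta$ (row 1) and of the three terms (rows 2, 3, and 5) give
\begin{equation}\label{loc1}
\Delta^{\alpha^0,\beta^0}\in\|\Delta\|_*\cA_1,\qquad
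\Delta^{\alpha,\beta^0}\in2\|\Delta\|_*\cA_1+\|\cP\Delta\|_*\cA_2.
\end{equation}

For $\Delta^{\alpha^0,\beta}$ we use the optimality of $\hat\Pi$. Let $Z=(I-UU')\Delta=(I-UU')\hat\Pi$ have singular value decomposition $\sum_j\tau_jz_jw_j'$. Since $Z'Z\preceq\hat\Pi'\hat\Pi$ and the square root is operator monotone, Lemma \ref{ridge} gives, for every $t$,
\[
\sum_j\tau_jw_{jt}^2=\big[(Z'Z)^{1/2}\big]_{tt}\leq\big[(\hat\Pi'\hat\Pi)^{1/2}\big]_{tt}\leq\varrho:=\max_{t'}\|y_{\cdot t'}\|^2/\lambda.
\]
The vectors $b_j=\beta\circ w_j$ thus satisfy $\|b_j\|_1\leq1$ and $\sum_j\tau_j\|b_j\|^2\leq\varrho$. Moreover, $b_j\in(1+\|b_j\|^2/m^2)\mathcal B_m$. Using row 6 for $Z$ and row 4 for $UU'\Delta$, we obtain
\begin{equation}\label{loc2}
\Delta^{\alpha^0,\beta}\in\|\Delta\|_*\cA_1+\big(\|\Delta\|_*+\bar q\varrho/\vartheta^2\big)\cA_3.
\end{equation}

\emph{Step 4: conclusion.} We have $\|\Delta\|_*\leq\|\cP\Delta\|_*+\sqrt r(\|U'\Delta\|_F+\|\Delta V\|_F)$. Together with \eqref{weights}--\eqref{loc2}, this gives a constant $C_1\geq1$, not depending on $\vartheta$, such that
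\begin{align}
|\langle UV',\Delta\rangle|&\leq C_1r\big(Q+\eta\|\Delta\|_*\big),\label{cert}\\
\|\Delta\|_*&\leq C_1r\big(Q+\|\cP\Delta\|_*+\vartheta\|\Delta\|_*+\bar q\varrho/\vartheta\big).\notag
\end{align}
Take $\vartheta=1/\theta$ with $\theta=2C_1r$. This is at least $\eta$ if $c$ is small. Then
\begin{equation}\label{nuc}
\|\Delta\|_*\leq\theta\big(Q+\|\cP\Delta\|_*+\theta\bar q\varrho\big).
\end{equation}
Since $J\Delta=\Delta$, we have $\langle\varepsilon,\cX\Delta\rangle\leq\|J\cX^*e\|_2\|\Delta\|_*+\|\xi\|_FQ$. By \eqref{basic} and \eqref{cert},
\[
\tfrac12Q^2+\lambda\|\cP\Delta\|_*\leq(\|\xi\|_F+C_1r\lambda)Q+\big(\|J\cX^*e\|_2+C_1r\eta\lambda\big)\|\Delta\|_*.
\]
The hypotheses on $\lambda$ and $\eta$ make the coefficient of $\|\Delta\|_*$ at most $\lambda/(2\theta)$. Insert \eqref{nuc}, move $\lambda\|\cP\Delta\|_*/2$ to the left, and apply Young's inequality to the terms linear in $Q$. The result is
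\[
Q^2+\lambda\|\cP\Delta\|_*\leq C\big(r^2\lambda^2+\|\xi\|_F^2+r\lambda\bar q\varrho\big).
\]
Substituting this in \eqref{nuc}, with $Q\leq\lambda+Q^2/\lambda$, proves (i).

\medskip\noindent{\sc Proof of part (ii).}
\emph{Step 1: curvature on a smaller set.} Let $L$ have $N$ blocks $L_i$ of $p$ rows each, and let $R$ have $T$ rows $R_t'$ and as many columns as $L$. Define
\begin{equation}\label{Dset}
\Psi(L,R)=p\|L\|_F^2\max_t\|R_t\|^2+\|R\|_F^2\max_i\|L_i\|_F^2,\qquad
\mathcal D=\{LR':\Psi(L,R)\leq1\}.
\end{equation}
Put $\zeta=c_1/\ell^2$ for a small constant $c_1\in(0,1)$. If $c\leq c_1^2$, then $\nu\leq\zeta^2$. Let $\mathbb B$ be the Frobenius unit ball and
\[
\mathcal T=\mathbb B\cap(\zeta\mathcal D+3\cM\mathbb B).
\]
The linear map $A\mapsto(\cM A)_{it}$ has squared Frobenius norm at most $\|U_i\|_F^2+p\|V_t\|^2\leq\nu$. Hence $\|\cM A\|_\infty\leq\zeta$ on $\mathbb B$, and $E\|\cM G\|_\infty\leq C\zeta\sqrt\ell$. Also $\|A\|_\infty\leq1$ on $\mathcal D$, so $\|A\|_\infty\leq4\zeta$ on $\mathcal T$. Let $n=NpT$. Lemma \ref{entropy}, the dual Sudakov inequality, and the volume bound $\log\mathcal N\leq n\log(1+2/\tau)$ give
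\[
\log\mathcal N(\mathcal T,\|\cdot\|_\infty,\tau)\leq C\min\{\zeta^2\ell^2/\tau^2,\ n/\tau\}.
\]
At the cost of changing $C$, the centers may be taken in $\mathcal T$.

Let $\phi(A)$ have cells $\|A_{it}\|A_{it}$. On $\mathcal T$ we have $\|\phi(A)\|_F\leq4\zeta$ and $\|\phi(A)-\phi(\tilde A)\|_F\leq2\|A-\tilde A\|_\infty$. Splitting Dudley's integral at $\tau=\zeta^2/n$ yields
\[
W_\ell(\phi(\mathcal T))\leq C\zeta\big\{1+\ell\log(n/\zeta^2)+\sqrt\ell\big\}\leq Cc_1\log(3/c_1).
\]
If $\|A\|_F=1$, then $\|\phi(A)\|_1=1$ and $\|\cX\phi(A)\|_1\leq\|\cX A\|_F$. Apply Lemma \ref{l1} to $\phi(\mathcal T)$ with $k=\ell$, and take $c_1$ small. With probability at least $1-1/n$,
\begin{equation}\label{curv}
1\leq C\|\cX A\|_F\quad\text{for all }A\in\mathcal T\text{ with }\|A\|_F=1.
\end{equation}

\emph{Step 2: decomposing the error.} We may assume $\Delta\neq0$. By \eqref{basic} and the condition on $\lambda$, we have $Q^2+\lambda\|\cP\Delta\|_*\leq3\lambda\|\cM\Delta\|_*$. Since $\cM\Delta$ has rank at most $2r$,
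\begin{equation}\label{cone}
Q^2\leq3\sqrt{2r}\,\lambda\|\Delta\|_F,\qquad\|\Delta\|_*\leq4\sqrt{2r}\,\|\Delta\|_F.
\end{equation}
Let $\hat\Pi=LR'$ be as in Lemma \ref{ridge}. Because $\|U'L\|_F^2+\|V'R\|_F^2\geq2\langle UV',\hat\Pi\rangle$ and $\langle UV',\Pi\rangle=\|\Pi\|_*$,
\begin{equation}\label{perp}
\|(I-UU')L\|_F^2+\|(I-VV')R\|_F^2\leq2\big(\|\hat\Pi\|_*-\langle UV',\hat\Pi\rangle\big)\leq4\|\Delta\|_*.
\end{equation}
Split the columns as $L=(L^+,L^-)$ and $R=(R^+,R^-)$, where the first group corresponds to singular values above $2\|\Pi\|_2$. Put $\hat\Pi^+=L^+R^{+\prime}$. By Weyl's inequality, $\sigma_j(\hat\Pi^+)\leq2\sigma_j(\Delta)$ for all $j$. Define
\[
\tilde L=(L^+,(I-UU')L^-),\qquad\tilde R=(R^+,(I-VV')R^-).
\]
Since $\cP\Pi=0$, we have $\tilde L\tilde R'=\hat\Pi^++\cP(\Delta-\hat\Pi^+)$. Therefore
\[
\Delta=\tilde L\tilde R'+\cM(\Delta-\hat\Pi^+),\qquad\|\Delta-\hat\Pi^+\|_F\leq3\|\Delta\|_F.
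\]
By \eqref{perp}, both $\|\tilde L\|_F^2$ and $\|\tilde R\|_F^2$ are at most $6\|\Delta\|_*$. Since $\|L^-\|_2^2=\|R^-\|_2^2\leq2\|\Pi\|_2$,
\[
\|\tilde L_i\|_F^2\leq2\|L_i\|_F^2+4\bar u^2\|\Pi\|_2,\qquad
\|\tilde R_t\|^2\leq2\|R_t\|^2+4\bar v^2\|\Pi\|_2.
\]
Lemma \ref{ridge} now gives $\Psi(\tilde L,\tilde R)\leq24\Lambda\|\Delta\|_*$, where
\[
\Lambda=\big(p\max_t\|y_{\cdot t}\|^2+\max_i\|y_{i\cdot}\|^2\big)/\lambda+\nu\|\Pi\|_2.
\]
If $24\Lambda\|\Delta\|_*\leq\zeta^2\|\Delta\|_F^2$, then $\Delta/\|\Delta\|_F\in\mathcal T$. In that case \eqref{curv} and \eqref{cone} give $\|\Delta\|_F\leq C\sqrt r\,\lambda$. Otherwise the second inequality in \eqref{cone} gives $\|\Delta\|_F\leq C\sqrt r\,\Lambda/\zeta^2$. This proves (ii).

\medskip\noindent{\sc Proof of part (iii).}
The matrix $\Pi M_T=BF'M_T$ has rank $K$. Weyl's inequality gives $\sigma_{K+1}(\hat\Pi M_T)\leq\rho<\sqrt\delta$ and $\sigma_K(\hat\Pi M_T)\geq\sigma_K/2\geq\sqrt\delta$. Thus $\hat K=K$.

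The matrix $N\hat F'M_T\hat F$ is diagonal with entries $\sigma_j^2(\hat\Pi M_T)$, $j\leq K$. Also $\hat B=\hat\Pi M_T\hat F(\hat F'M_T\hat F)^{-1}$. Hence
\[
D:=\hat B-BH=\Delta M_T\hat F(\hat F'M_T\hat F)^{-1},\qquad\|D\|_F\leq2\sqrt N\rho/\sigma_K\leq\sqrt N/2.
\]
It follows that $\sigma_K(BH)\geq\sqrt N/2$, so $H$ is invertible. Put $\tilde F=F(H')^{-1}$. Since $a'B=0$, both $\|BF'\|_2$ and $\sqrt T\|a\|$ are at most $\|\Pi\|_2$. As $BF'=BH\tilde F'$, we get $\|\tilde F\|_2\leq2\|\Pi\|_2/\sqrt N$. Using $\Pi=a1_T'+(\hat B-D)\tilde F'$ and $\hat B'a=D'a$, we find
\begin{align*}
\hat F-\tilde F&=\big(1_Ta'D-\tilde FD'\hat B+\Delta'\hat B\big)/N,\\
\hat a-a&=-\hat BD'a/N+(I-\hat B\hat B'/N)(\Delta-D\tilde F')1_T/T.
\end{align*}
The norms are at most $(6\chi+1)\rho/\sqrt N$ and $(6\chi+1)\rho/\sqrt T$, respectively, and $\chi\geq1$. \qed

\subsection{Technical Lemmas}

\begin{lem}\label{ridge}
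Let $\hat\Pi=\hat U\hat\Sigma\hat V'$ be a singular value decomposition, and put $L=\hat U\hat\Sigma^{1/2}$ and $R=\hat V\hat\Sigma^{1/2}$. Under Assumption \ref{set}, $[(\hat\Pi'\hat\Pi)^{1/2}]_{tt}=\|R_t\|^2\leq\|y_{\cdot t}\|^2/\lambda$ for all $t$. If $\cS=\R^{Np\times T}$, then also $\|L_i\|_F^2\leq\|y_{i\cdot}\|^2/\lambda$ for all $i$.
\end{lem}

\noindent{\sc Proof:} Any factorization satisfies $\|L_0R_0'\|_*\leq(\|L_0\|_F^2+\|R_0\|_F^2)/2$, and equality holds for $(L,R)$. Replacing $R_t$ by zero sets the $t$th column of $\hat\Pi$ to zero, which is feasible. This lowers the penalty by at least $\lambda\|R_t\|^2/2$ and raises the loss by at most $\|y_{\cdot t}\|^2/2$. The first claim follows from optimality. Replacing $L_i$ by zero gives the second. \qed

\begin{lem}\label{l1}
Suppose Assumption \ref{design} holds. Let $\cA\subset\R^{Np\times T}$ be bounded and nonrandom, and let $k\geq1$. With probability at least $1-2\exp(-k)$,
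\[
\|A\|_1\leq C\{\|\cX A\|_1+W_k(\cA)\}\quad\text{for all }A\in\cA.
\]
\end{lem}

\noindent{\sc Proof:} We may assume that $\cA$ is convex and contains zero, and that $W=W_k(\cA)>0$. Let $\psi(A)=E[\|\cX A\|_1\mid\mathcal F]$. Apply (F2) conditionally on $\mathcal F$, integrate the $k$th powers, and apply (F1) to $(s_{it}x_{it})$. By Markov's inequality, with probability at least $1-\exp(-k)$,
\begin{equation}\label{e1}
\sup_{A\in\cA}\big|\psi(A)-\|\cX A\|_1\big|\leq CW.
\end{equation}

Let $A^-$ be $A$ with the first coordinate of every cell removed, and let $\cA'=\{A\in\cA:\|A^-\|_1\leq W\}$. Let $\mathcal E$ consist of all arrays obtained from some $A^-$, $A\in\cA'$, by changing the signs of any of its cells. Then $\rad(\mathcal E)\leq\rad(\cA)$. Removing coordinates does not increase $\gamma$, by Jensen's inequality. So (F2), applied to independent standard Gaussian vectors $g_{it}$, gives
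\[
\gamma(\mathcal E)=E\sup_{A\in\cA'}\sum_{i,t}|g_{it}'A_{it}^-|\leq W+4\gamma(\cA).
\]
The supremum over $\mathcal E$ of the inner product with $(s_{it}h_{it})$ equals $\sup_{\cA'}\sum_{i,t}|h_{it}'A^-_{it}|$. By (F1), it is at most $CW$ with probability at least $1-\exp(-k)$. Any $A\in\cA$ can be shrunk into $\cA'$, so on this event
\begin{equation}\label{e2}
\sum_{i,t}|h_{it}'A_{it}^-|\leq C\max\{W,\|A^-\|_1\}\quad\text{for all }A\in\cA.
\end{equation}
Finally, $\|b\|\leq|b_1+h_{it}'b_-|+|h_{it}'b_-|+\|b_-\|$. Sum this over the cells of $A$ and use \eqref{e2} and Assumption \ref{design}(ii). We get $\|A\|_1\leq C\{\psi(A)+W\}$, and \eqref{e1} completes the proof. \qed

\begin{lem}\label{entropy}
The set $\mathcal D$ in \eqref{Dset} satisfies $\log\mathcal N(\mathcal D,\|\cdot\|_\infty,\tau)\leq C\ell^2/\tau^2$ for all $\tau>0$.
\end{lem}

\noindent{\sc Proof:} The set lies in the unit ball of $\|\cdot\|_\infty$, in dimension $n=NpT$. The claim is trivial for $\tau\geq1$, and follows from the volume bound for $\tau\leq1/n$. Let $1/n<\tau<1$ and take a nonzero $LR'\in\mathcal D$. We describe it to accuracy $\tau$ by a binary string of length at most $C\ell^2/\tau^2$.

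Rescale the factors so that $\max_t\|R_t\|=1$. This leaves $LR'$ and $\Psi$ unchanged and gives $\|L\|_F\leq1$. For integers $j,l\geq0$, put
\[
I_j=\{i:2^{-j-1}<\|L_i\|_F^2\leq2^{-j}\},\qquad I_l'=\{t:2^{-l-1}<\|R_t\|^2\leq2^{-l}\}.
\]
Call $(j,l)$ active if both sets are nonempty and $2^{-j-l}>\tau^2$. A cell outside the active rectangles $I_j\times I_l'$ has norm at most $\tau$, and we approximate it by zero.

For an active pair, apply (F5) with $\epsilon=2^{(j+l)/2}\tau/2$ to the rows of the $L_i$, $i\in I_j$, and to the $R_t$, $t\in I_l'$. Their images lie in dimension $m_{jl}=\lceil C\ell\,2^{-j-l}/\tau^2\rceil$ and have norm at most $2$. They reproduce each cell of the rectangle with error at most $\epsilon\|L_i\|_F\|R_t\|\leq\tau/2$. Round their coordinates to a grid of mesh $\tau/(16\sqrt{pm_{jl}})$. Each inner product changes by at most $5\tau/(16\sqrt p)$, so each cell changes by less than $\tau/2$.

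Since $\tau>1/n$, each rounded coordinate takes at most $C\ell$ bits. So does each of the numbers $j$, $l$, $|I_j|$, $|I_l'|$, and each element of the two sets. The rectangle therefore takes at most $C\ell^2\tau^{-2}2^{-j-l}(p|I_j|+|I_l'|)$ bits. We have $\sum_j2^{-j}|I_j|\leq2\|L\|_F^2$ and $\sum_{j:I_j\neq\emptyset}2^{-j}\leq4\max_i\|L_i\|_F^2$, and likewise for $R$. Hence
\[
\sum_{(j,l)\text{ active}}2^{-j-l}\big(p|I_j|+|I_l'|\big)\leq8\Psi(L,R)\leq8.
\]
The rectangles are disjoint, so the concatenated string determines an approximation with error at most $\tau$ in every cell. \qed

\section{Proof of Corollary \ref{rates}}

Constants may now also depend on $\mu$ and $C_e$, and in part (i) on the bound for $K$. The conditions of either part imply $r\log T=o(N)$ and $r\log N=o(T)$.

\emph{Step 1: the subspace.} Let $\Phi$ be the natural orthonormal basis of $\cV_q$. It consists of $Nq$ coordinate vectors and $p-q$ vectors with $N$ nonzero entries equal to $N^{-1/2}$. Then $J=\Phi\Phi'$ and $\bar q=q+(p-q)/N=d/N$. Let $g_i^\circ$ hold the first $q$ entries of $g_i$, and let the rows of $G^\dagger\in\R^{N\times(p-q)}$ hold the others. Then
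\[
\omega\leq E\max_i\|g_i^\circ\|+\frac{E\|G^\dagger\|_2}{\sqrt N}\leq\sqrt q+\sqrt{2\log N}+1+\sqrt{\frac{p-q}N}\leq C\sqrt{\frac dN+\log N}.
\]

\emph{Step 2: the errors.} We use Theorem 3.1 of Bandeira and van Handel (2016), combined with Gaussian concentration. If a matrix $Z$ with $T$ columns has independent $N(0,b_{jt}^2)$ entries, then
\begin{equation}\label{bvh}
\big\|\|Z\|_2\big\|_{L^k}\leq C\Big(\max_j\|b_{j\cdot}\|+\max_t\|b_{\cdot t}\|+\sqrt{k+\log T}\max_{j,t}|b_{jt}|\Big).
\end{equation}
Take $k=\log T$. We bound the $L^k$ norm of $\|J\cX^*\varepsilon\|_2=\|\Phi'\cX^*\varepsilon\|_2$ by applying (F1) twice, losing a constant each time. Given the design, we may replace the $\varepsilon_{it}$ by independent standard normal scalars $g_{it}=s_{it}|g_{it}|$. Given the $|g_{it}|$, we may then replace the $s_{it}x_{it}$ by independent $N(0,I_p)$ vectors.

Given the $|g_{it}|$, the resulting $d\times T$ matrix has independent Gaussian entries. Their variances are $g_{it}^2$ in the $q$ rows of asset $i$, and $N^{-1}\sum_ig_{it}^2$ in the $p-q$ common rows. The three maxima in \eqref{bvh} are at most $\max_i\|g_{i\cdot}\|$, $\sqrt{d/N}\max_t\|g_{\cdot t}\|$, and $\max_{i,t}|g_{it}|$. These have $L^k$ norms $O(\sqrt T)$, $O(\sqrt d)$, and $O(\sqrt{\log(NT)})$. Since $d\geq N$, Markov's inequality gives
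\begin{equation}\label{noise}
\|J\cX^*\varepsilon\|_2\leq C\sqrt{d+T}\quad\text{with probability at least }1-1/T.
\end{equation}

\emph{Step 3: the outcomes.} On $\Theta(r,\mu)$ we have $\sum_i\|\Pi_{it}\|^2\leq\mu^2N$, $\sum_t\|\Pi_{it}\|^2\leq\mu^2T$, and $\|\Pi\|_\infty^2\leq\mu^3r$. The $t$th column of $\cX\Pi$ has norm $\sup_{\|\alpha\|\leq1}\sum_is_{it}x_{it}'(\alpha_i\Pi_{it})$. Applying (F1) to this supremum and to $\|\varepsilon_{\cdot t}\|$ gives $\|\|y_{\cdot t}\|\|_{L^k}\leq C(\sqrt N+\sqrt{kr})$ for all $k\geq1$. In the same way, $\|\|y_{i\cdot}\|\|_{L^k}\leq C(\sqrt T+\sqrt{kr})$. Take $k=2\log T$ and $k=2\log N$, respectively, and use a union bound. With probability at least $1-1/T-1/N$,
\begin{equation}\label{outcomes}
\max_t\|y_{\cdot t}\|^2\leq CN,\qquad\max_i\|y_{i\cdot}\|^2\leq CT.
\end{equation}

\emph{Step 4: conclusion.} For (i), apply Theorem \ref{main}(i) with $k=\log T$ and $\xi=0$. Step 1 gives $\eta\to0$. By \eqref{noise}, every $\lambda\geq C_0\sqrt{d+T}$ is admissible if $C_0$ is large. By \eqref{outcomes}, $\bar q\max_t\|y_{\cdot t}\|^2\leq Cd\leq C\lambda^2$. This proves the bound on $\hat\Pi$. The remaining claims follow from Theorem \ref{main}(iii) with $\rho=C\lambda$, since $\chi$ is bounded.

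For (ii), we have $\nu\leq\mu r(Np+T)/(NT)$, so $\nu\ell^4\to0$. By \eqref{noise}, the stated $\lambda$ is admissible in Theorem \ref{main}(ii) with probability tending to one. By \eqref{outcomes}, the term involving $y$, multiplied by $\ell^4$, is at most $C\lambda$. Finally,
\[
\ell^4\nu\|\Pi\|_2\leq C\lambda\sqrt{r(Np+T)\ell^4/(NT)}=o(\lambda).
\]
All bounds depend on $\Pi$ only through $r$ and $\mu$, which gives uniformity. \qed

\section{Proof of Theorem \ref{lower}}

We use Assouad's argument. Put $\sigma^2=NT/r\geq d+T$. Since $d\geq N$, we have $r\leq\min\{N,T\}$. Let the columns of $U^0$ be the normalized indicators of $r$ disjoint groups of $\lfloor N/r\rfloor$ assets, placed in the first coordinate of each block. Define $V^0$ in the same way from groups of periods. Then $\|U_i^0\|_F^2\leq2r/N$ and $\|V_t^0\|^2\leq2r/T$. With $\Phi$ as in Appendix C and a constant $\epsilon\in(0,1]$, set
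\[
\Pi_S=\begin{cases}(\sigma U^0+\epsilon\Phi S)V^{0\prime},\quad S\in\{\pm1\}^{d\times r},&\text{if }d\geq T,\\
U^0(\sigma V^0+\epsilon S)',\quad S\in\{\pm1\}^{T\times r},&\text{if }d<T.\end{cases}
\]
Draw $S$ uniformly. It has $m=r\max\{d,T\}$ entries.

By (F1), (F3), and Markov's inequality, $\|S\|_2\leq C\sigma$ with probability at least $0.99$. On this event, for small $\epsilon$, the factor in parentheses has singular values in $[\sigma/2,3\sigma/2]$. In the first case its blocks have squared Frobenius norm at most $4\sigma^2r/N+2\epsilon^2rd/N\leq6\sigma^2r/N$, so $\bar u^2\leq24r/N$. In the second case the same calculation gives $\bar v^2\leq24r/T$. Thus $\Pi_S\in\Theta(r,24)$ with probability at least $0.99$.

The signs multiply $m$ orthonormal matrices, each with coefficient $\epsilon$. Assumption \ref{design}(iii) gives $E(x_{it}'b)^2\leq C_x^2\|b\|^2$. Two laws of the data that differ in one sign therefore have Kullback--Leibler divergence at most $2C_x^2\epsilon^2$. If $\epsilon\leq1/(2C_x)$, Pinsker's inequality shows that any estimate of a given sign is wrong with probability at least $1/4$.

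Estimate each sign by the sign of the corresponding coordinate of $\tilde\Pi-\sigma U^0V^{0\prime}$. The number of mistakes is at most $m$ and has mean at least $m/4$. It is therefore at least $m/8$ with probability at least $1/7$. Each mistake contributes at least $\epsilon^2$ to $\|\tilde\Pi-\Pi_S\|_F^2$. So with probability at least $1/7-1/100>1/8$, we have both $\Pi_S\in\Theta(r,\mu)$ and $\|\tilde\Pi-\Pi_S\|_F^2\geq\epsilon^2r(d+T)/16$. The claim follows. \qed

\end{document}
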